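# A Short Proof of the Relative Stability of the Maximum Deviation of the Sample Density

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Let $X_1,X_2,\ldots$ be independent random variables with density $f$, and let

$$f_n(x)=\frac{\tau}{n}\sum_{i=1}^n K\big(\tau(x-X_i)\big),\tag{1.1}$$

where $\tau=\tau(n)\to\infty$. The kernel $K$ will always be a bounded nonnegative function, Lipschitz of order one on the whole line, such that

$$\int K(w)\,dw=1,\qquad \int |w|K(w)\,dw<\infty .\tag{1.2}$$

It need not have compact support or bounded variation.

Woodroofe (1966, Theorem 5.1) found the exact size of the largest error of $f_n$ on an interval $[a,b]$. Suppose that $f$ is bounded, and is positive and Lipschitz of order $\ell\in(0,1]$ near $[a,b]$. Suppose also that $\tau^\alpha=o(n)$ and $n=o(\tau^\beta)$, with $\alpha>1$ and $\beta\le 1+2\ell$. Then

$$\max_{a\le x\le b}\sqrt{\frac{n}{2\tau\log\tau}}\;\frac{f_n(x)-f(x)}{\|K\|_2\sqrt{f(x)}}\longrightarrow 1\quad\text{in probability},\tag{1.3}$$

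and likewise with $|f_n(x)-f(x)|$ in the numerator. His proof rests on a uniform bivariate version of Cramér's large deviation theorem and on dyadic chaining. Woodroofe (1967) also lets the kernel vary with $x$, an extension not considered here.

Later authors reached stronger conclusions under other conditions on $K$ and $\tau$. Bickel and Rosenblatt (1973) obtained a limit distribution by Gaussian approximation. Stute (1982) obtained an almost sure law from the oscillation behavior of the empirical process. Einmahl and Mason (2000) and Giné and Guillou (2002) use entropy bounds and Talagrand's inequality for the upper bound, and Poissonization and moderate deviations for the lower bound. Proposition 1.1 of Giné, Koltchinskii and Zinn (2004) states the outcome for compactly supported kernels satisfying an entropy condition.

This paper proves (1.3), under slightly weaker conditions on $\tau$, from one Taylor expansion of a moment generating function and the inequalities of Markov, Jensen and Hölder. The main saving is in the lower bound. We average exponentials of the deviation over a grid and apply Hölder's inequality with an exponent close to one. There is then no need to bound the tail probability at any single point from below, to approximate by a normal law, or to make different locations independent. The upper bound consists of two union bounds. No result from the literature is assumed.

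The devices have antecedents. Inequality (4.6) comes from the study of multiplicative cascades by Kahane and Peyrière (1976). That an exponential average draws its mass from points of one particular height is a basic principle of multiplicative chaos; see Berestycki (2017). Lambert and Paquette (2019) and Claeys, Fahs, Lambert and Webb (2021) derive lower bounds for maxima of random matrix fields from exponential moments. The use of well separated points follows Woodroofe, and the upper bound is the usual chaining argument cut down to two grids. The contribution here is to combine these ideas into a short proof for the sample density.

Section 2 collects the facts needed about the kernel, and Section 3 gives the expansion. The lower and upper bounds are in Section 4. Section 5 deduces the theorem, together with Woodroofe's companion result on almost sure convergence.

## 2. Preliminaries.

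Fix $a<b$. In Sections 2–4 we assume that $f$ is bounded, that it is positive and continuous on a neighborhood of $[a,b]$, and that

$$\tau(\log\tau)^3=o(n),\qquad n=O(\tau^\beta)\ \text{ for some }\beta>0.\tag{2.1}$$

Limits are taken as $n\to\infty$, and $n$ is assumed large. The letter $C$ denotes constants independent of $n$ and of the points of $[a,b]$ involved.

For a bounded Borel function $g$ put

$$T(g)=\sqrt{\frac{\tau}{2n\log\tau}}\;\sum_{i=1}^n\big(g(X_i)-Eg(X_1)\big),\qquad v(g)=\tau\operatorname{Var}g(X_1).$$

The map $T$ is linear. With $K_x(u)=K(\tau(x-u))$ and $\sigma(x)=\|K\|_2\sqrt{f(x)}$, the process to be studied is

$$Y_n(x)=\frac{T(K_x)}{\sigma(x)}=\sqrt{\frac{n}{2\tau\log\tau}}\;\frac{f_n(x)-Ef_n(x)}{\sigma(x)},\qquad a\le x\le b.\tag{2.2}$$

Its paths are continuous, and $\sigma$ is uniformly continuous and bounded away from zero on $[a,b]$.

**Lemma 2.1.** *Uniformly in $x,y\in[a,b]$:*

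*(i) $v(K_x)-\sigma^2(x)\to0$ and $Ef_n(x)-f(x)\to0$. The second difference is $O(\tau^{-\ell})$ if $f$ is Lipschitz of order $\ell\in(0,1]$ on a neighborhood of $[a,b]$.*

*(ii) $\|K_x-K_y\|_\infty\le C\tau|x-y|$ and $v(K_x-K_y)\le C\tau|x-y|$.*

*(iii) $\tau\operatorname{Cov}\big(K_x(X_1),K_y(X_1)\big)\le C/(\tau|x-y|)$ for $x\ne y$.*

**Proof.** For measurable $h\ge0$, a change of variables gives

$$\tau Eh\big(\tau(x-X_1)\big)=\int h(w)f(x-w/\tau)\,dw\le\|f\|_\infty\int h.\tag{2.3}$$

Let $m(r)=\sup\{|f(x+u)-f(x)|:a\le x\le b,\ |u|\le r\}$. This function is bounded and tends to zero with $r$. For $q=1,2$, by (2.3) and dominated convergence,

$$\Big|\tau EK_x^q(X_1)-f(x)\int K^q\Big|\le\int K^q(w)\,m(|w|/\tau)\,dw\to0.$$

Since $\tau(EK_x(X_1))^2=O(1/\tau)$, both limits in (i) follow. In the Lipschitz case $m(r)\le Cr^\ell$ for all $r\ge 0$, because $f$ is bounded, and (1.2) gives the rate.

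The first bound in (ii) is the Lipschitz condition on $K$. The second follows from (2.3) and $(K_x-K_y)^2\le\|K_x-K_y\|_\infty(K_x+K_y)$.

In (iii) the covariance is at most $E[K_x(X_1)K_y(X_1)]$, as $K\ge0$. By the triangle inequality,

$$\tau|x-y|\,K_x(u)K_y(u)\le\|K\|_\infty\big(\tau|x-u|K_x(u)+\tau|y-u|K_y(u)\big).$$

Put $u=X_1$ and apply (2.3) with $h(w)=|w|K(w)$. ∎

## 3. Exponential Moments.

**Lemma 3.1.** *For each fixed $A$, uniformly over all $g$ with $\|g\|_\infty\le A$ and $v(g)\le A$,*

$$E\,\tau^{2T(g)}=(1+o(1))\,\tau^{v(g)}.\tag{3.1}$$

**Proof.** Let $\theta=\sqrt{2\tau\log\tau/n}$, so that $\theta\log\tau\to0$ by (2.1). Let $\xi=g(X_1)-Eg(X_1)$. By independence, the left side of (3.1) is $(Ee^{\theta\xi})^n$. Since $E\xi=0$ and $|\xi|\le2A$,

$$Ee^{\theta\xi}=1+\tfrac12\theta^2E\xi^2\,(1+O(\theta))=1+\frac{v(g)\log\tau}{n}\,(1+O(\theta)).$$

The last term is $O(\theta^2)$, so

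$$n\log Ee^{\theta\xi}=v(g)\log\tau\,(1+O(\theta))=v(g)\log\tau+o(1).\qquad∎$$

**Corollary 3.1.** *Fix $A,\lambda,s>0$. For large $n$ and all $g$ as in Lemma 3.1,*

$$P(|T(g)|>s)\le3\,\tau^{\lambda^2v(g)-2\lambda s}.$$

**Proof.** Apply Markov's inequality and (3.1) to $\lambda g$ and to $-\lambda g$. ∎

## 4. Two Lemmas.

**Lemma 4.1.** *If $0<s<1$, the event $B=\{\max_{a\le x\le b}Y_n(x)>s\}$ has probability tending to one.*

**Proof.** Fix $t$ with $\max(s,\tfrac12)<t<1$, and let $p=1/t$, so that $1<p<2$. Choose $N=\tau^{1+o(1)}$ points $x_1,\dots,x_N$ of $[a,b]$, spaced $(\log\tau)^2/\tau$ apart. Put $g_j=K_{x_j}/\sigma(x_j)$, so that $T(g_j)=Y_n(x_j)$, and define

$$W_j=\tau^{2tT(g_j)-t^2v(g_j)},\qquad Z=\frac1N\sum_{j=1}^N W_j.$$

By Lemma 2.1, uniformly in $j\ne k$, the functions $g_j$ are bounded, $v(g_j)\to1$, and

$$c_{jk}:=\tau\operatorname{Cov}\big(g_j(X_1),g_k(X_1)\big)\le C/(\log\tau)^2.$$

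Apply Lemma 3.1 in turn to $tg_j$, $sg_j$, $g_j$ and $t(g_j+g_k)$. Uniformly in $j\ne k$, this gives

$$EW_j=1+o(1),\tag{4.1}$$

$$E[W_j;B^c]\le\tau^{2(t-s)s-t^2v(g_j)}\,E\tau^{2sT(g_j)}=\tau^{-(t-s)^2+o(1)},\tag{4.2}$$

$$EW_j^p=\tau^{-tv(g_j)}\,E\tau^{2T(g_j)}=\tau^{1-t+o(1)},\tag{4.3}$$

$$E[W_jW_k]=(1+o(1))\,\tau^{2t^2c_{jk}}\le1+o(1).\tag{4.4}$$

In (4.2) we used $tT(g_j)\le sT(g_j)+(t-s)s$, which holds on $B^c$. From (4.1) and (4.2),

$$E[Z;B]\to1.\tag{4.5}$$

Now expand $Z^2$ and use the subadditivity of $z\mapsto z^{p/2}$ on $[0,\infty)$:

$$Z^p=(Z^2)^{p/2}\le\frac1{N^p}\sum_jW_j^p+\Big(\frac1{N^2}\sum_{j\ne k}W_jW_k\Big)^{p/2}.\tag{4.6}$$

By (4.3), the first term has mean $N^{1-p}\tau^{1-t+o(1)}=\tau^{-(1-t)^2/t+o(1)}$, which tends to zero. By Jensen's inequality and (4.4), the second has mean at most $1+o(1)$. Thus $EZ^p\le1+o(1)$, and Hölder's inequality gives

$$E[Z;B]\le(EZ^p)^{t}\,P(B)^{1-t}\le(1+o(1))\,P(B)^{1-t}.$$

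Together with (4.5), this shows that $P(B)\to1$. ∎

It matters that $p$ is close to one. With $p=2$ the diagonal term in (4.6) would have mean $\tau^{2t^2-1+o(1)}$, and the argument would stop at the height $1/\sqrt2$.

**Lemma 4.2.** *For fixed $s,\epsilon>0$,*

$$P\Big(\max_{a\le x\le b}|Y_n(x)|>s+\epsilon\Big)\le\tau^{1-s^2+o(1)}+O(n^{-2}).$$

**Proof.** Take two grids in $[a,b]$ starting at $a$: a fine one of mesh $n^{-2}$ and a coarse one of mesh $1/(\tau\log\tau)$. For $x\in[a,b]$, let $x'$ be the last fine point not exceeding $x$, and let $x''$ be the last coarse point not exceeding $x'$. Then

$$\sigma(x)Y_n(x)=\sigma(x'')Y_n(x'')+T(K_{x'}-K_{x''})+T(K_x-K_{x'}).\tag{4.7}$$

We bound the three terms in order.

There are $\tau^{1+o(1)}$ coarse points. By Lemma 2.1(i) and Corollary 3.1 with $\lambda=s$,

$$P\big(\max_x|Y_n(x'')|>s\big)\le\tau^{1-s^2+o(1)}.\tag{4.8}$$

There are $O(n^2)$ functions $K_{x'}-K_{x''}$, and each has $v\le C/\log\tau$ by Lemma 2.1(ii). Put $\delta=\frac12\epsilon\min_{[a,b]}\sigma$. By Corollary 3.1 with $\lambda=2\beta/\delta$, and by (2.1),

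$$P\big(\max_x|T(K_{x'}-K_{x''})|>\delta\big)=O(n^2\tau^{-4\beta})=O(n^{-2}).\tag{4.9}$$

Finally, $|T(g)|\le\sqrt{2n\tau/\log\tau}\,\|g\|_\infty\le n\|g\|_\infty$ for every $g$. So, by Lemma 2.1(ii), the last term of (4.7) is at most $C\tau/n$ in absolute value, whatever the sample.

Outside the events in (4.8) and (4.9), therefore, all $x\in[a,b]$ satisfy

$$|Y_n(x)|\le s\,\frac{\sigma(x'')}{\sigma(x)}+\frac\epsilon2+\frac{C\tau}{n}.$$

Since $\sigma(x'')/\sigma(x)\to1$ uniformly, the right side is at most $s+\epsilon$ for large $n$. ∎

## 5. Relative Stability.

**Theorem 5.1.** *Let $f$ be a bounded density that is positive and Lipschitz of order $\ell\in(0,1]$ on a neighborhood of $[a,b]$. Let $K$ be a bounded, nonnegative, Lipschitz kernel satisfying (1.2). Suppose that $\tau\to\infty$ and*

$$\tau(\log\tau)^3=o(n),\qquad n=o(\tau^{1+2\ell}\log\tau).\tag{5.1}$$

*Then (1.3) holds, both as written and with $|f_n(x)-f(x)|$ in the numerator. In particular, this is so if $\tau^\alpha=o(n)$ and $n=o(\tau^\beta)$ for some $\alpha>1$ and $\beta\le1+2\ell$.*

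**Proof.** Condition (5.1) implies (2.1). Let $0<\epsilon<1$. By Lemma 4.1 with $s=1-\epsilon$ and Lemma 4.2 with $s=1+\epsilon$, the inequalities

$$1-\epsilon<\max_{a\le x\le b}Y_n(x)\le\max_{a\le x\le b}|Y_n(x)|\le1+2\epsilon$$

hold with probability tending to one. By Lemma 2.1(i) and (5.1), replacing $Ef_n(x)$ by $f(x)$ in (2.2) changes $Y_n(x)$, uniformly in $x$, by

$$O\Big(\sqrt{n/(\tau^{1+2\ell}\log\tau)}\Big)=o(1).\qquad∎$$

Lemma 4.2 also yields Theorem 5.2 of Woodroofe (1966), again under slightly weaker conditions on $\tau$.

**Theorem 5.2.** *Let $K$ be as in Theorem 5.1. Let $f$ be bounded, and positive and continuous on a neighborhood of $[a,b]$, and let $\tau\to\infty$ satisfy (2.1). Then*

$$\max_{a\le x\le b}|f_n(x)-f(x)|\to0\quad\text{with probability one}.$$

*If also $f$ is Lipschitz of order $\ell\in(\frac12,1]$ on a neighborhood of $[a,b]$, and $\tau^2\log\tau=o(n)$, then this maximum is $o(\tau^{-1/2})$ with probability one.*

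**Proof.** Take $s^2=1+2\beta$ and $\epsilon=1$ in Lemma 4.2. By (2.1) the resulting bound is $O(n^{-3/2})$. The Borel–Cantelli lemma then gives, with probability one,

$$\max_{a\le x\le b}|f_n(x)-Ef_n(x)|=O\big(\sqrt{\tau\log\tau/n}\,\big).$$

Both assertions now follow from Lemma 2.1(i). ∎
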